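# A SHORT PROOF OF SRINIVASAN'S GUARANTEES FOR PACKING AND COVERING INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan used the FKG inequality and a pessimistic estimator to improve the guarantees of randomized rounding for packing and covering integer programs, normalized to have coefficients in $[0,1]$ and right-hand sides at least $1$. Later proofs round at random and then repair the violated constraints. We derive his packing and covering theorems, including their deterministic polynomial running time, from a single rule: round each coordinate against the sign of a partial derivative. The analysis uses only elementary inequalities, chiefly $\prod_i(1-u_i)\ge 1-\sum_i u_i$. It needs no probability, no correlation inequality and no repair step.

**Key words.** approximation algorithms, covering integer programs, deterministic rounding, linear relaxations, packing integer programs, potential functions

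**AMS subject classifications.** 90C10, 90C27, 90C05, 68W25

## 1. Introduction.

When randomized rounding is analyzed by the union bound, each of the $n$ constraints must fail with probability about $1/n$ or less. Srinivasan [9] showed that packing and covering programs tolerate a much larger failure probability, one that grows with the value of the solution. His main results are Theorem 3.7 (packing) and Theorem 5.2 (covering) of [9]. We give a self-contained proof of both from one short lemma.

### 1.1. Previous work.

We use the normalization of [9], and all input data are rational.

DEFINITION 1.1. *Let $A\in[0,1]^{n\times m}$, $b\in[1,\infty)^n$ and $c\in[0,1]^m$, with $\max_j c_j=1$. Put $B=\min_i b_i$.*

- *A* packing integer program *(PIP) asks for a non-negative integer vector $z$ with $Az\le b$ that maximizes $c\cdot z$. It may also impose bounds $z_j\le d_j$, for positive integers $d_j$.*
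- *A* covering integer program *(CIP) asks for a non-negative integer vector $z$ with $Az\ge b$ that minimizes $c\cdot z$.*

*When $A$ is a 0-1 matrix, $b$ is taken to be integral.*

We assume that the linear relaxation has an optimal solution $x^*$, which can then be computed in polynomial time. Let $y^*=c\cdot x^*$. A PIP has $y^*\ge1$, and a CIP with $y^*=0$ is solved by rounding $x^*$ up. So we assume $y^*>0$ throughout.

Randomized rounding is due to Raghavan & Thompson [7], and its derandomization by pessimistic estimators to Raghavan [6]. There are two established routes to the stronger bounds.

The first is that of [9]. The FKG inequality bounds the probability of feasibility from below by a product over the constraints, and Chernoff bounds control the factors. The product can be exponentially small. To obtain an algorithm, a truncated estimator is therefore built, and a further correlation argument shows that it does not increase on average.

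The second is *alteration*, which gives the simplest earlier proofs known to us. It was applied to these programs by Srinivasan [10]. It was developed for packing by Bansal, Korula, Nagarajan & Srinivasan [2] and Chekuri, Quanrud & Torres [4], and for covering by Chekuri & Quanrud [3]. One rounds at random, repairs the violated rows, bounds the expected cost of the repair, and derandomizes. Packing and covering need different repairs and separate analyses. For packing with real coefficients, discarding every variable of a violated row loses too much, so both the repair and its analysis have to distinguish the coefficients by size.

### 1.2. Proposed method.

We give row $i$ a *slack* $1-h_i(x)$, whose positivity certifies that the row is satisfied. We represent the objective by a positive function $g(x)$, and consider

$$\Phi(x)=\frac{g(x)}{\prod_i(1-h_i(x))}.$$

Each coordinate in turn is moved to $0$ or $1$, in the direction in which $\Phi$ initially does not increase.

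Suppose this move removes a fraction $u_i$ of the $i$th slack and a fraction $v<1$ of $g$. The choice of direction says exactly that $\sum_i u_i\le v$. The $u_i$ share a sign, so no slack is used up, and $\prod_i(1-u_i)\ge1-v$. Hence $\Phi$ has not increased at the end of the move either. This one observation does the work of both correlation arguments of [9] and of the truncation. Since no row is ever violated, it also removes the repair procedures and their analyses. Packing and covering differ only in the signs of two parameters.

Several ingredients are borrowed.

- The functions $h_i$ and $g$ are Raghavan's estimators [6], in the linearized form also used by Young [11].
- Comparing $\prod_i(1-h_i)$ with an estimator for the objective is Srinivasan's idea. Apart from parameters and truncation, $\Phi$ is the ratio of the two terms whose difference appears in his estimator [9]. The use of integrality to gain a unit of room in 0-1 rows is also from [9].
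- Rounding by moves that never worsen a potential is familiar from [6] and from pipage rounding [1].
- Weights of the form $h_i/(1-h_i)$, which appear in our rule, also arise in the resampling analysis of Chen, Harris & Srinivasan [5].

What is new, to our knowledge, is the derivative rule with its proof (Lemma 3.1), and the reduction of all the bounds to one rounding theorem (Theorem 3.2).

### 1.3. Approximation bounds achieved.

For programs as in Definition 1.1, we obtain the following bounds of [9] in deterministic polynomial time.

For a PIP with $B>1$, we find a solution of value
$$\Omega\Big(\min\Big\{y^*,\ \big(y^*/(24n^{1/B})\big)^{B/(B-1)}\Big\}\Big).$$
As in [9], this formula requires $B>1$. For a PIP with a 0-1 matrix and any $B\ge1$, the value is
$$\Omega\Big(\min\Big\{y^*,\ \big(y^*/n^{1/(B+1)}\big)^{(B+1)/B}\Big\}\Big).$$

For a CIP, we find a solution whose cost, divided by $y^*$, is at most

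$$1+O\Big(\max\Big\{\ln(nB/y^*)/B,\ \sqrt{\ln(2\lceil nB/y^*\rceil)/B}\Big\}\Big).\tag{1.1}$$

For set cover in the range $y^*\le n/e$ considered in [9], the ratio is at most $\ln(n/y^*)+\ln\ln(n/y^*)+O(1)$.

Section 2 lists the inequalities we need, and § 3 proves the rounding theorem. Sections 4 and 5 choose its parameters for packing and for covering. Section 6 discusses the scope of the argument.

## 2. Preliminaries.

Write $A_i$ for the $i$th row of $A$. Floors, ceilings and inequalities of vectors are taken coordinatewise.

FACT 1.

*(a) If $\tau>-1$ and $a\in[0,1]$, then $(1+\tau)^a\le1+\tau a\le e^{\tau a}$.*

*(b) (Weierstrass) Suppose $u_1,\ldots,u_n$ are all non-negative or all non-positive, and $\sum_i u_i<1$. Then every $u_i<1$, and $\prod_i(1-u_i)\ge1-\sum_i u_i$.*

*(c) If $0\le\varepsilon\le1/2$, then $1-\varepsilon\ge1-1.2\varepsilon\ge e^{-2\varepsilon}$.*

*Proof.* Part (a) follows from the convexity of $a\mapsto(1+\tau)^a$ and from $1+s\le e^s$. In (b), the first claim is immediate. The second follows by induction, since $(1-u)(1-u')\ge1-u-u'$ whenever $uu'\ge0$. Part (c) holds at both endpoints, and $e^{-2\varepsilon}$ is convex. □

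## 3. Rounding a Fractional Solution.

Fix $A\in[0,1]^{n\times m}$, $c\in[0,1]^m$, numbers $t,\theta>-1$ with $t\ne0$, and positive numbers $\lambda_1,\ldots,\lambda_n$. For $x\in[0,1]^m$, define

$$h_i(x)=\lambda_i\prod_{j=1}^m(1+tA_{ij}x_j),\qquad g(x)=\prod_{j=1}^m(1+\theta c_jx_j).$$

These functions are positive, and affine in each coordinate. The $h_i$ are all non-decreasing if $t>0$, and all non-increasing if $t<0$.

Call $x$ *safe* if $h_i(x)<1$ for all $i$. For safe $x$, let $\Phi(x)=g(x)/\prod_i(1-h_i(x))$, and let

$$D_j(x)=\frac{\partial\ln\Phi}{\partial x_j}=\frac{\theta c_j}{1+\theta c_jx_j}+\sum_{i=1}^n\frac{h_i(x)}{1-h_i(x)}\cdot\frac{tA_{ij}}{1+tA_{ij}x_j}.\tag{3.1}$$

LEMMA 3.1. *Let $x$ be safe. Obtain $x'$ from $x$ by resetting $x_j$ to $0$ if $D_j(x)\ge0$, and to $1$ otherwise. Then $x'$ is safe and $\Phi(x')\le\Phi(x)$.*

*Proof.* Define $u_i$ and $v$ by

$$1-h_i(x')=(1-u_i)(1-h_i(x)),\qquad g(x')=(1-v)g(x).$$

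The $u_i$ share a sign by monotonicity, and $v<1$ because $g$ is positive. Since $h_i$ and $g$ are affine in $x_j$, the derivative of $\ln\Phi$ at $x$ along $x'-x$ is $\sum_i u_i-v$. This derivative also equals $(x'_j-x_j)D_j(x)$, which is at most $0$. Thus $\sum_i u_i\le v<1$.

By Fact 1(b), every $u_i<1$, so $x'$ is safe. Moreover $\prod_i(1-u_i)\ge1-v$, which says that $\Phi(x')\le\Phi(x)$. □

Applying the lemma once to each coordinate gives the rounding theorem.

THEOREM 3.2. *Let $A,c,t,\theta$ be as above, let $x\in[0,\infty)^m$ and $\beta\in\mathbb R^n$, and let all of these be rational. Suppose that*

$$e^{tA_i\cdot x}(1+t)^{-\beta_i}\le\varepsilon\le1/2\qquad\text{for all }i.\tag{3.2}$$

*Then we can find, in deterministic polynomial time, an integer vector $z$ with $\lfloor x\rfloor\le z\le\lceil x\rceil$ such that*

*(i) $A_i\cdot z<\beta_i$ for all $i$ if $t>0$, and $A_i\cdot z>\beta_i$ for all $i$ if $t<0$; and*

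*(ii) $(c\cdot z)\ln(1+\theta)\le\theta\,(c\cdot x)+2n\varepsilon$.*

*Proof.* Let $s=\lfloor x\rfloor$, and replace $x$ by $x-s$ and $\beta$ by $\beta-As$. This multiplies the left side of (3.2) by $((1+t)e^{-t})^{A_i\cdot s}\le1$. If $z$ works for the new data, then $z+s$ works for the old, because $\ln(1+\theta)\le\theta$. So we may assume $x\in[0,1)^m$.

Take $\lambda_i=(1+t)^{-\beta_i}$. Fact 1(a) and (3.2) give $h_i(x)\le\varepsilon$, so $x$ is safe. Apply Lemma 3.1 to each nonzero coordinate in turn. We reach a safe $z\in\{0,1\}^m$ with $z\le\lceil x\rceil$ and $\Phi(z)\le\Phi(x)$. By Fact 1(a),

$$(1+t)^{A_i\cdot z-\beta_i}\le h_i(z)<1,$$

which gives (i). By Fact 1(a) and (c),

$$(1+\theta)^{c\cdot z}\le g(z)\le\Phi(z)\le\Phi(x)\le\frac{e^{\theta c\cdot x}}{(1-\varepsilon)^n}\le e^{\theta c\cdot x+2n\varepsilon},$$

which gives (ii).

The algorithm consists of at most $m$ evaluations of (3.1), so it remains only to bound the size of the numbers. A row with $\beta_i\notin[0,m]$ can be dropped beforehand: the safe point $x$ satisfies its inequality in (i), and hence so does every point of $[0,1]^m$. For each other row, round $\lambda_i$ up by a factor of at most $1.2$, to a rational of polynomial length. By Fact 1(c), the argument above remains valid with $1-1.2\varepsilon$ in place of $1-\varepsilon$. Each evaluation of (3.1) is then an exact computation with rationals of polynomial length. □

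## 4. Approximating Packing Integer Programs.

For packing we scale $x^*$ down and take $t>0>\theta$. The result is Theorem 3.7 of [9], with the constants there equal to $K_3=1/576$ and $K_4=1/24$.

THEOREM 4.1. *For a PIP with $B>1$, a feasible solution of value at least*

$$\frac1{48}\min\Big\{y^*,\ \big(y^*/(24n^{1/B})\big)^{B/(B-1)}\Big\}$$

*can be found in deterministic polynomial time. For a PIP with $A\in\{0,1\}^{n\times m}$ and any $B\ge1$, the same holds with the value*

$$\frac1{576}\min\Big\{y^*,\ \big(y^*/n^{1/(B+1)}\big)^{(B+1)/B}\Big\}.$$

*Proof.* In the first case, put $\beta=b$ and $W=B$. In the second, put $\beta_i=b_i+1$ and $W=B+1$. In both cases, an integer vector $z$ with $A_i\cdot z<\beta_i$ has $A_i\cdot z\le b_i$. Let

$$T=3\max\big\{2,\ (24n/y^*)^{1/(W-1)}\big\}.$$

Since $24^{1/B}\le24$, both claims follow once we reach the value

$$\frac{y^*}{8T}=\min\Big\{\frac{y^*}{48},\ \frac{y^*}{24}\Big(\frac{y^*}{24n}\Big)^{1/(W-1)}\Big\}.$$

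If $T\ge y^*/8$, the unit vector at a coordinate with $c_j=1$ is feasible and reaches this value. So we may assume $T\le y^*$; as the two ranges overlap, an approximate comparison suffices. Choose an integer $t\in[T,2T]$, which then has polynomial length.

Apply Theorem 3.2 with $x=x^*/t$ and $\theta=-1/2$. Since $tA_i\cdot x\le\beta_i$ and $t\ge6$, the left side of (3.2) is at most

$$(3/t)^{\beta_i}\le(3/t)^W=:\varepsilon\le1/2.$$

Also $(3/t)^{W-1}\le y^*/(24n)$, so $2n\varepsilon\le y^*/(4t)$. The resulting $z$ satisfies $Az\le b$ by (i). It respects any bounds $d_j$, since $z\le\lceil x^*\rceil$. By (ii),

$$c\cdot z\ge(c\cdot z)\ln2\ge\frac{y^*}{2t}-2n\varepsilon\ge\frac{y^*}{4t}\ge\frac{y^*}{8T}.\qquad\square$$

## 5. Approximating Covering Integer Programs.

For covering we scale $x^*$ up and take $t<0<\theta$. *Set cover* is the case in which $A$ is a 0-1 matrix and every $b_i=1$. Choosing one column for each row then costs at most $n$, which is an $e$-approximation if $y^*>n/e$.

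The next theorem is Theorem 5.2 of [9]. Part (b) is stated there for unit costs; the proof below allows any costs as in Definition 1.1.

THEOREM 5.1. *(a) For a CIP, a feasible solution of cost at most $y^*$ times the ratio (1.1) can be found in deterministic polynomial time.*

*(b) For set cover with $y^*\le n/e$, the cost can be made at most $y^*(\ln(n/y^*)+\ln\ln(n/y^*)+O(1))$.*

*Proof.* Given a rational $\alpha>1$ and a positive integer $k$, we use Theorem 3.2 with

$$x=\alpha x^*,\qquad t=1/\alpha-1,\qquad\theta=1/k.$$

The left side of (3.2) is then at most $e^{-(\alpha-1)b_i}\alpha^{\beta_i}$. Since $\ln(1+1/k)\ge1/(k+1)$, conclusion (ii) gives

$$c\cdot z\le(1+1/k)\,\alpha y^*+2(k+1)n\varepsilon.\tag{5.1}$$

(a) Take $\beta=b$, so that (i) gives feasibility. Let $L=\ln(2\lceil nB/y^*\rceil)\ge\ln2$. Choose a rational $\eta$ between $\sqrt{L/B}$ and $2\sqrt{L/B}$, and set $\alpha=(1+\eta)^2$ and $k=\lceil\sqrt B\rceil$. From $\ln\alpha\le2\eta$ we get

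$$b_i(\alpha-1-\ln\alpha)\ge B\eta^2\ge L.$$

So (3.2) holds with $\varepsilon=e^{-L}\le\min\{1/2,\ y^*/(2nB)\}$. By (5.1),

$$\frac{c\cdot z}{y^*}\le\Big(1+\frac1{\sqrt B}\Big)\alpha+\frac3{\sqrt B}\le1+2(\alpha-1)+\frac4{\sqrt B}\le1+16\sqrt{\frac LB}+\frac{8L}B.$$

If $nB/y^*\ge2$, then $L\le3\ln(nB/y^*)$. Otherwise $L\le\ln4$, and so $L/B\le2\sqrt{L/B}$. In either case we obtain (1.1).

(b) Take $\beta=0$. Then (i) again gives feasibility, because $A_i\cdot z$ is an integer. Let $\ell=\ln(n/y^*)\ge1$, and choose integers

$$k\in[\ell,\ \ell+2],\qquad\alpha\in[\ell+\ln k+1,\ \ell+\ln k+3].$$

Now (3.2) holds with $\varepsilon=e^{1-\alpha}\le y^*/(nk)\le1/e$. By (5.1),

$$\frac{c\cdot z}{y^*}\le\alpha+\frac\alpha k+4\le\alpha+9=\ell+\ln\ell+O(1).\qquad\square$$

## 6. Concluding Remarks.

Srinivasan traced his improvement to the fact that all the constraints are monotone in the same direction, and used that fact through positive correlation. In the proof above it is used once, to give the numbers $u_i$ of Lemma 3.1 a common sign.

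The simplification we claim concerns the two theorems in their full generality, and other methods keep advantages of their own. For unweighted set cover, the greedy algorithm avoids the $\ln\ln(n/y^*)$ term [8]. Alteration gives parallel algorithms [2, 10], whereas our rule is sequential. Alteration and resampling also give bounds in terms of column sparsity, for arbitrary costs [2, 3, 4, 5]. We leave open whether a weighted version of $\Phi$ yields equally short proofs of those bounds.
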